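\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\uu}{{\bf u}}
\newcommand{\e}{{\bf e}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qi}{\mathsf{i}}
\newcommand{\qj}{\mathsf{j}}
\newcommand{\qk}{\mathsf{k}}

\begin{document}
\title{Worst-Case Size of Solutions of Symmetric Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Song and Yu bounded the solutions of a tensor complementarity problem with a strictly semi-positive symmetric tensor in terms of its smallest Pareto eigenvalues. We ask how large the solutions can be when the tensor has order $m\ge4$, dimension $n\ge4$ and integer entries of modulus at most $H$. For $H\geq C=C(m)$ we construct such a problem, with $\q=-(1,\dots,1)^\top$, whose unique solution satisfies
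$$\|\x\|_1^{m-1}\ge (H/C)^{E},\qquad E=(5/4)^{\lfloor (n-1)/3\rfloor}\,\bigl(2\lfloor m/4\rfloor\bigr)^{n-1}.$$
On these problems the bounds of Song and Yu are exact up to a factor $n^m$. If $4$ divides $m$, or if $m\ge40$, then $E$ is exponentially larger in $n$ than the exponent $(m/2)^{n-1}$ of the standard example for the minimum of a positive polynomial on a simplex. The construction also gives nonnegative polynomials of degree $4d$ in $N\ge3$ variables with a single real zero and {\L}ojasiewicz exponent at least $(5/4)^{\lfloor N/3\rfloor}\cdot2(2d)^N$. Along monomial arcs the exponent never exceeds $2(2d)^N$.
\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Tensor complementarity, strictly semi-positive, Pareto eigenvalue, minimum over a simplex, {\L}ojasiewicz exponent. \vspace{3mm}

\noindent {\bf AMS subject classifications (2020):}\hspace{2mm} 90C33, 15A69, 90C23, 14P10.
\end{abstract}

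\section{Introduction}

Complementarity problems express the optimality and equilibrium conditions of many models, and a priori bounds for their solutions are a basic tool in their analysis. For the linear complementarity problem with integer data, Cramer's rule bounds the basic solutions by a single exponential in the length of the input; see Cottle, Pang and Stone \cite{CPS}.

The tensor complementarity problem replaces the matrix by a tensor $\A$ of order $m$ and dimension $n$. Song and Qi \cite{SQ1,SQ2} showed that it is always solvable when $\A$ is strictly semi-positive, and that a symmetric tensor has this property exactly when it is strictly copositive. Song and Yu \cite{SY} gave three upper bounds for its solutions. Their denominators are the smallest Pareto $H$-eigenvalue $\lambda(\A)$, the smallest Pareto $Z$-eigenvalue $\mu(\A)$, and a further constant $\beta(\A)$. They asked whether these bounds can be lowered. Song and Qi \cite{SQ3} subsequently gave lower bounds for the solutions and upper bounds for $\beta(\A)$. To know what the three bounds mean in terms of the entries of $\A$, one must know how small their denominators can be.

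For symmetric tensors this is a question about the minimum of a positive polynomial on a simplex. Basu, Leroy and Roy \cite{BLR}, Jeronimo and Perrucci \cite{JP}, and Emiris, Mourrain and Tsigaridas \cite{EMT} bounded that minimum from below. In the other direction, the standard example \cite[Example 10]{JP} is, for even $m\ge4$,
\begin{equation}\label{eq:11}
(hy_1-1)^2+(y_2-y_1^{m/2})^2+\dots+(y_N-y_{N-1}^{m/2})^2+y_N^{m}.
\end{equation}
With $H=h^2$, its minimum is at most $H^{-(m/2)^N}$. Without its first term, (\ref{eq:11}) has an isolated zero with {\L}ojasiewicz exponent $2(m/2)^N$; see Koll\'ar \cite{Ko}. Gwo\'zdziewicz \cite{Gw} proved that this exponent is at most $(m-1)^N+1$ for every polynomial of degree $m$ with an isolated real zero. In both problems, then, the growth rate per variable lies between $m/2$ and $m-1$. Deeper singular points are known in a fixed number of variables, on quartic surfaces (Kato and Naruki \cite{KN}) and on plane curves (Gusein-Zade and Nekhoroshev \cite{GN}, Orevkov \cite{Or}). Using such a point once can gain only a constant factor. To our knowledge, no growth rate above $m/2$ has been obtained for either problem.

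In this paper we reach the rate $10^{1/3}\lfloor m/4\rfloor$. It exceeds $m/2$ when $4$ divides $m$ and when $m\ge40$, and it is asymptotic to $0.5386\,m$. The rate is attained by the unique solution of a complementarity problem with a strictly semi-positive symmetric tensor. It is therefore a lower bound on every estimate that could replace those of \cite{SY}, even an estimate for only one solution. We do not close the gap to $m-1$.

The construction replaces three links of (\ref{eq:11}) by one nonnegative quartic. For $m=4$, three links multiply the order of vanishing by $8$, and the quartic multiplies it by $10$. Several ingredients come from earlier work. Nonnegative quaternary quartics with ten zeros are due to Choi, Lam and Reznick \cite{CLR}, and their connection with determinantal surfaces is due to Blekherman, Hauenstein, Ottem, Ranestad and Sturmfels \cite{BHORS}. Quartic surfaces with an $A_{19}$ point were found in \cite{KN}. Substituting powers into a fixed singular polynomial is a device familiar from the work on plane curves \cite{GN,Or}. What we add is a nonnegative quartic that vanishes on a whole curve and has an $A_{19}$ point on a hyperplane section. The curve passes a small quantity to the next block, so that the gain is repeated every three variables.

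Section 2 collects the definitions and the known facts that we use. In Section 3 we construct the quartic, link its copies together, show that monomial arcs cannot give a gain, and deduce the results on complementarity problems. Section 4 lists open questions and Section 5 concludes.

\section{Preliminaries}

Vectors are written in bold and tensors in calligraphic letters. We put $\e=(1,\dots,1)^\top$ and $\Delta=\{\x\in\R^n:\x\ge\0,\ \e^\top\x=1\}$, and we write $\x_+$ for the positive part of $\x$. Let $S_{m,n}$ be the space of real symmetric tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. For such a tensor,
$$(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A\x^m=\x^\top\A\x^{m-1}.$$
The gradient of $\A\x^m$ is $m\A\x^{m-1}$. Every form of degree $m$ equals $\A\x^m$ for exactly one $\A\in S_{m,n}$.

\begin{definition}\label{d21}
Let $\A\in S_{m,n}$ and $\q\in\R^n$.
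\begin{itemize}
\item[(i)] A {\bf solution of the TCP$(\A,\q)$} is a vector $\x\ge\0$ with $\q+\A\x^{m-1}\ge\0$ and $\x^\top(\q+\A\x^{m-1})=0$.
\item[(ii)] $\A$ is {\bf strictly semi-positive} if every nonzero $\x\ge\0$ has an index $i$ with $x_i(\A\x^{m-1})_i>0$.
\item[(iii)] $\A$ is {\bf strictly copositive} if $\nu(\A):=\min_{\x\in\Delta}\A\x^m$ is positive, and {\bf positive definite} if $\A\x^m>0$ for all $\x\neq\0$.
\end{itemize}
\end{definition}

For symmetric tensors, strict semi-positivity and strict copositivity are equivalent \cite{SQ2}. The constants of \cite{SY} are
$$\lambda(\A)=\min_{\substack{\x\ge\0\\ \|\x\|_m=1}}\A\x^m,\qquad
\mu(\A)=\min_{\substack{\x\ge\0\\ \|\x\|_2=1}}\A\x^m,\qquad
\beta(\A)=\min_{\substack{\x\ge\0\\ \|\x\|_\infty=1}}\max_i x_i(\A\x^{m-1})_i .$$

\begin{lemma}\label{le21} (Song and Yu \cite[Section 3.3]{SY})
Let $\A\in S_{m,n}$ be strictly semi-positive. Every solution $\x$ of the TCP$(\A,\q)$ satisfies
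\begin{equation}\label{eq:21}
\|\x\|_m^{m-1}\le\frac{\|(-\q)_+\|_{\frac m{m-1}}}{\lambda(\A)},\quad
\|\x\|_2^{m-1}\le\frac{\|(-\q)_+\|_2}{\mu(\A)},\quad
\|\x\|_\infty^{m-1}\le\frac{\|(-\q)_+\|_\infty}{\beta(\A)} .
\end{equation}
\end{lemma}

\begin{lemma}\label{le22} (Qi \cite{Qi}; see \cite[Chapter 3]{CLO} for resultants)
Let $\mathcal B\in S_{m,k}$ have integer entries. The complex numbers $\lambda$ for which the system $(\mathcal B\x^{m-1})_i=\lambda x_i^{m-1}$, $1\le i\le k$, has a nonzero complex solution are the roots of a monic integer polynomial of degree $k(m-1)^{k-1}$.
\end{lemma}

\begin{definition}\label{d22}
Let $f$ be a real polynomial with $f(\0)=0$ that is positive on a punctured neighbourhood of $\0$. Its {\bf {\L}ojasiewicz exponent} is the infimum of the numbers $L$ such that $f(\y)\ge\varepsilon\|\y\|_2^L$ near $\0$ for some $\varepsilon>0$.
\end{definition}

We use quaternions with units $\qi,\qj,\qk$, conjugation $b\mapsto\bar b$ and inner product $\langle a,c\rangle={\rm Re}(\bar ac)$. Imaginary quaternions are identified with vectors in $\R^3$. If $c$ is imaginary, then $c^2=-|c|^2$. If moreover $b=b_0+B$ with $b_0$ real and $B$ imaginary, then
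\begin{equation}\label{eq:22}
bc\bar b=(b_0^2-|B|^2)\,c+2\langle B,c\rangle B+2b_0\,B\times c .
\end{equation}
For imaginary $a,c$ and arbitrary $b$, put
$$\Phi(a,b,c)=|a|^2|c|^2-2\langle c,\bar bab\rangle+|b|^4 .$$
This is the classical Study determinant of the matrix $\left(\begin{smallmatrix}a&b\\-\bar b&c\end{smallmatrix}\right)$. We need only the following facts about it.

\begin{lemma}\label{le23}
We have $\Phi\ge0$, and
\begin{equation}\label{eq:23}
|a|^2\Phi=\bigl||a|^2c-\bar bab\bigr|^2,\qquad |c|^2\Phi=\bigl||c|^2a-bc\bar b\bigr|^2 .
\end{equation}
\end{lemma}
{\it Proof} Expand the squares, using $|\bar bab|=|a||b|^2$, $|bc\bar b|=|c||b|^2$ and $\langle c,\bar bab\rangle=\langle a,bc\bar b\rangle$. The first identity gives $\Phi\ge0$ when $a\ne0$, and $\Phi=|b|^4$ when $a=0$. \qed

\section{Size of the solution of the TCP$(\A,\q)$}

\subsection{A nonnegative quartic with contact of order ten}

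For real $z,t,v,w,s$, let
\begin{equation}\label{eq:31}
a=z\qi+2v\qj-4(v+w)\qk,\qquad b=t-w\qi+w\qj-v\qk,\qquad c=v\qi+w\qj-s\qk,
\end{equation}
and define
$$G(z,t,v,w,s)=\Phi(a,b,c).$$
Then $G$ is a nonnegative quartic form with integer coefficients, and
\begin{equation}\label{eq:32}
G(1,t,v,w,s)=v^2+w^2+s^2+(\mbox{terms of degrees $3$ and $4$}).
\end{equation}

\begin{proposition}\label{pr:31}
The form $G$ has the following properties.
\begin{itemize}
\item[(i)] If $G(z,t,v,w,0)=0$, then $t=v=w=0$.
\item[(ii)] There are real analytic functions
$$v(t)=t^2+O(t^3),\qquad w(t)=2t^3+O(t^4),\qquad s(t)=256\,t^{10}+O(t^{11})$$
such that, for small $t$,
$$G(1,t,v(t),w(t),s(t))=0,\qquad G(1,t,v(t),w(t),0)\le2s(t)^2 .$$
\end{itemize}
\end{proposition}
{\it Proof} Both parts rest on one polynomial identity. Put $c_0=v\qi+w\qj$ and
$$D=|c_0|^2a-bc_0\bar b .$$
In (\ref{eq:22}) we have $b_0=t$ and $B=(-w,w,-v)$, so
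$$|B|^2=v^2+2w^2,\qquad\langle B,c_0\rangle=w^2-vw,\qquad B\times c_0=(vw,\,-v^2,\,-vw-w^2).$$
Hence the $\qj$- and $\qk$-components of $D$ are $P$ and $2U$, where
\begin{align*}
P&=-wt^2+2v^2t+v(2v^2+vw+4w^2),\\
U&=w(v+w)t-W,\qquad W=2v^3+3v^2w+vw^2+2w^3 .
\end{align*}
With $M=v^2+vw+2w^2$, we claim that
\begin{equation}\label{eq:33}
(v+w)^2P+\bigl((v+w)t+M\bigr)U=-4w^5 .
\end{equation}
The terms in $t^2$ cancel. The terms in $t$ cancel because $W-wM=2v^2(v+w)$. The remaining terms give $-4w^5$, because
\begin{align*}
(v+w)^2v(2v^2+vw+4w^2)&=2v^5+5v^4w+8v^3w^2+9v^2w^3+4vw^4,\\
MW&=2v^5+5v^4w+8v^3w^2+9v^2w^3+4vw^4+4w^5 .
\end{align*}

(i) Suppose that $G(z,t,v,w,0)=0$. The second identity in (\ref{eq:23}) gives $D=0$, so $P=U=0$. By (\ref{eq:33}), $w=0$. Then $U=-2v^3$, so $v=0$. Now $G=|b|^4=t^4$, so $t=0$.

(ii) Set $z=1$. The imaginary quaternion
$$\Psi=\frac{\bar bab}{|a|^2}=\Psi_1\qi+\Psi_2\qj+\Psi_3\qk$$
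is an analytic function of $(t,v,w)$, and it vanishes at the origin together with its first derivatives. By (\ref{eq:23}),
\begin{equation}\label{eq:34}
G(1,t,v,w,s)=|a|^2\bigl[(v-\Psi_1)^2+(w-\Psi_2)^2+(s+\Psi_3)^2\bigr].
\end{equation}
By the implicit function theorem, the equations $v=\Psi_1$, $w=\Psi_2$ have an analytic solution $v(t),w(t)=O(t^2)$. Put $s(t)=-\Psi_3(t,v(t),w(t))$. Since $|a|^2\to1$, the two assertions about $G$ follow from (\ref{eq:34}). It remains to find the leading terms. From now on all quantities are evaluated on this arc.

We have $a=\qi+O(t^2)$ and $b=t+O(t^2)$. Thus $\Psi=t^2\qi+O(t^3)$, which gives $v=t^2+O(t^3)$ and $w=O(t^3)$. It follows that $b=t-t^2\qk+O(t^3)$, and therefore
$$\Psi=t^2\qi+t^3(\qk\qi-\qi\qk)+O(t^4)=t^2\qi+2t^3\qj+O(t^4).$$
So $w=2t^3+O(t^4)$.

For small $t\neq0$ the quaternion $\bar b$ is invertible. From $c_0^2=-|c_0|^2$ and $a^2=-|a|^2$ we get
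$$-a\bar b^{-1}(c_0-\Psi)\,c_0\bar b=|c_0|^2a-bc_0\bar b=D .$$
On the arc, $c_0-\Psi=s\qk$, $c_0=t^2(\qi+O(t))$ and $\bar b=t(1+O(t))$. Since $\qi\qk\qi=\qk$, we obtain $D=-st^2(\qk+O(t))$. This means that
$$P=O(|s||t|^3),\qquad U=-\tfrac12st^2(1+O(t)).$$
Also $(v+w)^2=O(t^4)$ and $(v+w)t+M=t^3(1+O(t))$. Substitution in (\ref{eq:33}) yields
$$-\tfrac12st^5(1+O(t))=-128\,t^{15}(1+O(t)),$$
and hence $s=256\,t^{10}+O(t^{11})$. \qed

\subsection{Nonnegative polynomials with a flat zero}

Fix an integer $d\ge1$. The next lemma describes one block, which takes a small input $\xi$ to a much smaller output $\omega$.

\begin{lemma}\label{le31}
There is $\delta\in(0,\frac14]$, depending only on $d$, with the following property. For each $\xi\in(0,\delta]$ there are $\eta,\zeta\in(0,2\xi]$ and $\omega>0$ such that $2\omega\le(2\xi)^{10d^3}$ and
$$G(1,\zeta^d,\eta-\xi^d,\zeta-\eta^d,\omega)=0,\qquad G(1,\zeta^d,\eta-\xi^d,\zeta-\eta^d,0)\le2\omega^2 .$$
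\end{lemma}
{\it Proof} For small $\zeta>0$, put $t=\zeta^d$ and
$$\eta=(\zeta-w(t))^{1/d},\qquad\xi=(\eta-v(t))^{1/d},\qquad\omega=s(t).$$
Since $w(t)=O(\zeta^3)$ and $v(t)=O(\zeta^2)$, these numbers are well defined, and $\eta\sim\zeta^{1/d}$, $\xi\sim\zeta^{1/d^2}$ as $\zeta\to0$. The two statements on $G$ are those of Proposition \ref{pr:31}(ii). As $\xi$ depends continuously on $\zeta$, it takes every small positive value, and
$$\eta\sim\xi^d,\qquad\zeta\sim\xi^{d^2},\qquad\omega\sim256\,\xi^{10d^3}.$$
For small $\xi$ we therefore have $\eta,\zeta\le2\xi$ and $0<2\omega\le2^{10}\xi^{10d^3}\le(2\xi)^{10d^3}$. \qed

\medskip
Let $N=3\ell+r$ with $\ell\ge1$ and $r\in\{0,1,2\}$. Put $J=\{r+1,r+4,\dots,N-2\}$, a set of $\ell$ indices, and
\begin{equation}\label{eq:35}
E=(2d)^r(10d^3)^\ell=(5/4)^{\lfloor N/3\rfloor}(2d)^N .
\end{equation}
For $\y=(y_1,\dots,y_N)^\top$, with the convention $y_{N+1}=0$, define the form
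\begin{align}
F(y_0,\y)={}&\sum_{i=1}^r\bigl(y_0^{2d-1}y_{i+1}-y_i^{2d}\bigr)^2\nonumber\\
&+\sum_{i\in J}G\bigl(y_0^d,\ y_{i+2}^d,\ y_0^{d-1}y_{i+1}-y_i^d,\ y_0^{d-1}y_{i+2}-y_{i+1}^d,\ y_0^{d-1}y_{i+3}\bigr).\label{eq:36}
\end{align}
It has degree $4d$ and integer coefficients. Let $f(\y)=F(1,\y)$. Each summand of $f$ vanishes at $\0$ and involves at most four variables. Each variable occurs in at most two summands.

\begin{theorem}\label{th:32}
Let $d\ge1$ and $N\ge3$. There are $\delta,\rho>0$, depending only on $d$, such that the following statements hold.
\begin{itemize}
\item[(i)] $F\ge0$ on $\R^{N+1}$, and $F(y_0,\y)=0$ only if $\y=\0$.
\item[(ii)] For each $\xi\in(0,\delta]$ there is $\y>\0$ with $y_1=\xi$, $\|\y\|_1\le10\xi$ and $f(\y)\le(2\xi)^{2E}$.
\item[(iii)] The Hessian of $f(\y)+y_1^2$ is positive definite for $\|\y\|_\infty\le\rho$.
\end{itemize}
In particular, $f$ is a nonnegative polynomial of degree $4d$ whose only real zero is $\0$, and its {\L}ojasiewicz exponent is at least $(5/4)^{\lfloor N/3\rfloor}\cdot2(2d)^N$.
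\end{theorem}
{\it Proof} (i) All summands of (\ref{eq:36}) are nonnegative, so they all vanish at a zero of $F$. Suppose that $i\in J$ and $y_{i+3}=0$, as is the case for $i=N-2$. Proposition \ref{pr:31}(i) gives successively $y_{i+2}=0$, $y_{i+1}=0$ and $y_i=0$. Descending through $J$, we find that $y_{r+1}=\dots=y_N=0$. The first $r$ summands then give $y_r=\dots=y_1=0$.

(ii) Take $\delta$ from Lemma \ref{le31}. Put $y_1=\xi$ and $y_{i+1}=y_i^{2d}$ for $i\le r$, so that $2y_{i+1}\le(2y_i)^{2d}$. For $i\in J$ in increasing order, apply Lemma \ref{le31} to the input $y_i$, and put $(y_{i+1},y_{i+2},y_{i+3})=(\eta,\zeta,\omega)$. In the last block, define only $y_{N-1}$ and $y_N$, and call the output $\omega^*$.

At each step an input $y\le\frac14$ has an output $y'$ with $2y'\le(2y)^2\le y$. So the inputs stay in $(0,\delta]$ and are at least halved at each step. An input $y$, together with its $\eta$ and $\zeta$ if it has them, contributes at most $5y$ to $\|\y\|_1$. Hence $\|\y\|_1\le10\xi$.

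Composing the estimates for the outputs gives $2\omega^*\le(2\xi)^E$. All summands of $f(\y)$ vanish except the last, so $f(\y)\le2(\omega^*)^2\le(2\xi)^{2E}$.

(iii) By (\ref{eq:32}), the quadratic part of $f(\y)+y_1^2$ is $\|\y\|_2^2$ if $d\ge2$. If $d=1$, it is
$$\sum_{i=1}^ry_i^2+\sum_{i\in J}\bigl[y_i^2+(y_{i+1}-y_i)^2+(y_{i+2}-y_{i+1})^2\bigr]\ \ge\ \tfrac16\|\y\|_2^2 ,$$
because $y_i^2$, $y_{i+1}^2$ and $y_{i+2}^2$ are at most $1$, $2$ and $3$ times the bracket. The other terms have degree at least three. Their coefficients, and the number of them that contain a given variable, are bounded in terms of $d$. So for $\|\y\|_\infty\le1$, every row of their Hessian has absolute sum at most $C_0\|\y\|_\infty$, where $C_0\ge1$ depends only on $d$. The value $\rho=1/(6C_0)$ will do.

The last assertion follows from (i) and (ii), since $\|\y\|_2\ge\xi$. \qed

\medskip
The polynomial (\ref{eq:11}), without its first term, is flattest along an arc whose coordinates are monomials. No polynomial does better along an arc of that kind, in any system of linear coordinates. This explains why a cancellation such as (\ref{eq:33}) is needed.

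\begin{proposition}\label{pr:33}
Let $p$ be a polynomial of degree at most $m$ in $N$ variables, $m\ge2$, with $p(\0)=0$ and $p>0$ on a punctured neighbourhood of $\0$. Let $\gamma(t)=(c_1t^{w_1},\dots,c_Nt^{w_N})^\top$, where the $c_i$ are real and not all zero, and the $w_i$ are positive. Then there is $\varepsilon>0$ such that
$$p(\gamma(t))\ge\varepsilon\|\gamma(t)\|_2^{2(m/2)^N}\qquad\mbox{for all small }t>0 .$$
\end{proposition}
{\it Proof} Deleting the coordinates with $c_i=0$ only lowers $N$. We may therefore assume that all $c_i\ne0$ and that $1=w_1\le\dots\le w_N$.

Let $L>0$ bound the norm of the Hessian of $p$ near $\0$. For $\y$ near $\0$, Taylor's formula and $p(\y-\nabla p(\y)/L)\ge0$ give $\|\nabla p(\y)\|_2^2\le2Lp(\y)$. Consequently, for small $\y$ and $\z$,
\begin{equation}\label{eq:37}
p(\y+\z)\le2p(\y)+L\|\z\|_2^2 .
\end{equation}

Let $\gamma_k$ be obtained from $\gamma$ by setting all coordinates after the $k$th to zero. The function $p(\gamma_k(t))$ is positive for small $t>0$, and it is a finite linear combination of powers $t^\alpha$ with $\alpha\le mw_k$. So it has an exact order $o_k\le mw_k$. By (\ref{eq:37}), $o_k\ge\min\{o_N,2w_{k+1}\}$ for $k<N$.

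Suppose that $o_N>2(m/2)^N$. If $k<N$ and $w_k\le(m/2)^{k-1}$, then $o_k\le2(m/2)^k<o_N$, and hence $w_{k+1}\le o_k/2\le(m/2)^k$. By induction, $w_N\le(m/2)^{N-1}$. Then $o_N\le mw_N\le2(m/2)^N$, a contradiction. \qed

\subsection{Solution of the TCP$(\A,\q)$ with strictly semi-positive symmetric tensors}

We now turn the polynomial $f$ into a tensor. Part (iii) of Theorem \ref{th:32} makes the solution unique.

\begin{theorem}\label{th:34}
Let $m\ge4$. There is a constant $C=C(m)\ge1$ with the following property. Let $n\ge4$, $H\ge C$ and
$$E=(5/4)^{\lfloor(n-1)/3\rfloor}\bigl(2\lfloor m/4\rfloor\bigr)^{n-1}.$$
Then there is $\A\in S_{m,n}$, with integer entries of modulus at most $H$, such that
\begin{itemize}
\item[(i)] $\A$ is strictly semi-positive, and it is positive definite if $4$ divides $m$;
\item[(ii)] the TCP$(\A,-\e)$ has exactly one solution $\x^*$, and
$$\|\x^*\|_1^{m-1}=\frac1{\nu(\A)}\ge\Bigl(\frac HC\Bigr)^{E}.$$
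\end{itemize}
\end{theorem}
{\it Proof} Let $d=\lfloor m/4\rfloor$ and $N=n-1$, so that $E$ is the number in (\ref{eq:35}). Take $F,f,\delta,\rho$ from Theorem \ref{th:32}. Fix an integer $K\ge\max\{m!,1/\delta,1/\rho\}$ that depends only on $m$. For an integer $h\ge10$ and $\uu\in\R^N$, define
\begin{equation}\label{eq:38}
g(\uu)=K^{4d}f(\uu/K)+K^{4d-2}(hu_1-1)^2=\sum_\alpha g_\alpha\uu^\alpha .
\end{equation}
The $g_\alpha$ are integers. A monomial occurs in at most two summands of $f$, so $|g_\alpha|\le C_1h^2$ for some $C_1\ge1$ that depends only on $m$.

For $\x\in\R^n$, write $\uu=(x_1,\dots,x_N)^\top$ and $S=\e^\top\x$. Define $\A\in S_{m,n}$ by
\begin{align}
\A\x^m&=m!\sum_\alpha g_\alpha\uu^\alpha S^{m-|\alpha|}\nonumber\\
&=m!\,S^{m-4d}\bigl[F(KS,\uu)+K^{4d-2}S^{4d-2}(hu_1-S)^2\bigr].\label{eq:39}
\end{align}

{\it The entries.} We have
$$a_{i_1\cdots i_m}=\sum_\alpha g_\alpha\,\partial_{i_1}\cdots\partial_{i_m}\bigl(\uu^\alpha S^{m-|\alpha|}\bigr).$$
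Each $\uu^\alpha S^{m-|\alpha|}$ is a product of $m$ linear forms with coefficients in $\{0,1\}$, so the displayed derivative is an integer between $0$ and $m!$. It vanishes unless $\uu^\alpha$ divides $x_{i_1}\cdots x_{i_m}$, which happens for at most $2^m$ exponents $\alpha$. Thus the entries are integers of modulus at most $C_2h^2$, where $C_2=2^mm!\,C_1$. Put
$$C=100\,C_2,\qquad h=\bigl\lfloor\sqrt{H/C_2}\bigr\rfloor .$$
Then $h\ge10$, $C_2h^2\le H$ and $h^2\ge H/C$.

{\it Positivity.} Both terms in the bracket of (\ref{eq:39}) are nonnegative. If the first vanishes, then $\uu=\0$ by Theorem \ref{th:32}(i), and the second equals $K^{4d-2}S^{4d}$. So the bracket is positive for all $\x\ne\0$. Hence $\A$ is strictly copositive, and it is positive definite when $m=4d$. This proves (i).

{\it The minimum.} On $\Delta$ we have $\A\x^m=m!\,g(\uu)$, and $\uu$ runs over the set $\{\uu\ge\0:\|\uu\|_1\le1\}$. Apply Theorem \ref{th:32}(ii) with $\xi=1/(hK)$, and put $\uu=K\y$. Then $u_1=1/h$ and $\|\uu\|_1\le10/h\le1$. Since $K\ge m!\ge4$ and $E\ge10d^3\ge4d+1$,
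$$\nu(\A)\le m!\,K^{4d}\Bigl(\frac2{hK}\Bigr)^{2E}\le K^{4d+1-E}h^{-2E}\le h^{-2E}\le\Bigl(\frac CH\Bigr)^E .$$

{\it The solution.} With $\y=\uu/K$, we have $g(\uu)=K^{4d}[f(\y)+(hy_1-1/K)^2]$. On $\Delta$ we have $\|\y\|_\infty\le\rho$, so Theorem \ref{th:32}(iii) shows that $\A\x^m$ is strictly convex on $\Delta$. It therefore has a unique minimizer on $\Delta$. This is the only point $\z\in\Delta$ that satisfies the first-order condition
\begin{equation}\label{eq:310}
\A\z^{m-1}\ge(\A\z^m)\,\e .
\end{equation}
The vector $\0$ does not solve the TCP$(\A,-\e)$. A vector $\x=S\z$, with $S>0$ and $\z\in\Delta$, solves it if and only if
$$S^{m-1}\A\z^{m-1}\ge\e\qquad\mbox{and}\qquad S^{m-1}\A\z^m=1 .$$
These conditions say that $\z$ satisfies (\ref{eq:310}) and that $S^{m-1}=1/\A\z^m$. So there is exactly one solution, and it has $\|\x^*\|_1^{m-1}=1/\nu(\A)$. \qed

\medskip
The polynomial $g$ in (\ref{eq:38}) is positive on $\R^N$ and has integer coefficients of modulus at most $H$. Its minimum on the standard simplex is at most $(C/H)^E$. When $4$ divides $m$, this exponent is $(5/4)^{\lfloor N/3\rfloor}$ times that of (\ref{eq:11}).

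\begin{corollary}\label{co:35}
Let $\A$ and $\x^*$ be as in Theorem \ref{th:34}, and let $\q=-\e$. In each of the three inequalities (\ref{eq:21}), the right side is at most $n^m$ times the left side. Moreover,
$$\max\{\lambda(\A),\mu(\A),\beta(\A)\}\le n^m(C/H)^E .$$
\end{corollary}
{\it Proof} Write $\nu=\nu(\A)$. For $\x\ge\0$ we have $\A\x^m\ge\nu\|\x\|_1^m$, and $\max_ix_i(\A\x^{m-1})_i\ge\A\x^m/n$. Hence $\lambda(\A)\ge\nu$, $\mu(\A)\ge\nu$ and $\beta(\A)\ge\nu/n$. So each right side of (\ref{eq:21}) is at most $n/\nu$. Each left side is at least $(\|\x^*\|_1/n)^{m-1}=n^{1-m}/\nu$. This proves the first assertion. The numerators in (\ref{eq:21}) are at most $n$, so (\ref{eq:21}) also shows that each denominator is at most $n^m\nu$. \qed

\medskip
Let $R(m,n,H)$ be the largest value of $\|\x\|_1^{m-1}$ over all solutions $\x$ of the TCP$(\A,-\e)$ and all strictly semi-positive $\A\in S_{m,n}$ with integer entries of modulus at most $H$. The upper bound below is a standard resultant estimate, of the kind found in \cite{EMT,JP}. We include it to show what gap remains.

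\begin{corollary}\label{co:36}
With $m,n,C,H,E$ as in Theorem \ref{th:34},
$$(H/C)^E\le R(m,n,H)\le\bigl(n^{m-1}H\bigr)^{n(m-1)^{n-1}} .$$
Consequently, for fixed $m\ge4$ and $H>C$,
$$10^{1/3}\Bigl\lfloor\frac m4\Bigr\rfloor\le\liminf_{n\to\infty}\bigl(\log R(m,n,H)\bigr)^{1/n}\le\limsup_{n\to\infty}\bigl(\log R(m,n,H)\bigr)^{1/n}\le m-1 .$$
The left side is greater than $m/2$ if $4$ divides $m$ or if $m\ge40$.
\end{corollary}
{\it Proof} The lower bound is Theorem \ref{th:34}. For the upper bound, take a minimizer $\y$ in the definition of $\lambda(\A)$. The Lagrange condition gives $(\A\y^{m-1})_i=\lambda(\A)y_i^{m-1}$ on the support of $\y$. So $\lambda(\A)$ is a positive root of the polynomial that Lemma \ref{le22} attaches to the principal subtensor on this support.

Every root of that polynomial has modulus at most $n^{m-1}H$, as one sees from a largest coordinate of a corresponding solution. The product of the nonzero roots, counted with multiplicity, is a nonzero integer. Hence
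$$\lambda(\A)\ge\bigl(n^{m-1}H\bigr)^{1-n(m-1)^{n-1}} .$$
The first inequality of (\ref{eq:21}) and H\"older's inequality give $\|\x\|_1^{m-1}\le n^{m-1}/\lambda(\A)$, and the upper bound follows.

Finally, let $d=\lfloor m/4\rfloor$. Then $E^{1/n}\to10^{1/3}d$ as $n\to\infty$. This limit always exceeds $2d$, and it exceeds $2d+\frac32\ge m/2$ when $d\ge10$. \qed

\begin{example}\label{e31}
Let $m=4$ and $n=3\ell+1$. The polynomial (\ref{eq:11}) gives the exponent $8^\ell$. Theorem \ref{th:34} gives a positive definite fourth-order tensor whose complementarity problem has a unique solution, with $\|\x^*\|_1^3\ge(H/C)^{10^\ell}$. In $3\ell$ variables, Theorem \ref{th:32} gives a nonnegative quartic with {\L}ojasiewicz exponent at least $2\cdot10^\ell$, in place of $2\cdot8^\ell$. By Proposition \ref{pr:33}, this quartic vanishes to order at most $2\cdot8^\ell$ along every monomial arc.
\end{example}

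\section{Perspectives}

Our results leave the following questions open.
\begin{itemize}
\item[(i)] What is the true growth rate in Corollary \ref{co:36}? For $m=4$ it lies between $10^{1/3}=2.154\ldots$ and $3$. Is it asymptotic to $m$ for large $m$?
\item[(ii)] Can the rate $m/2$ be exceeded for every even $m\ge4$? Theorem \ref{th:34} does not achieve this for $m=6,10,14,18,22,26$.
\item[(iii)] The form $\Phi$ is the determinant of a $2\times2$ skew-Hermitian quaternionic matrix. Do larger matrices give blocks with a greater gain per variable?
\end{itemize}

\section{Conclusions}

For every order $m\ge4$, we have constructed complementarity problems with strictly semi-positive symmetric integer tensors whose unique solutions attain the bounds of Song and Yu up to a factor $n^m$. For a fixed and sufficiently large bound on the entries, the logarithm of the size of these solutions grows with the dimension at rate at least $10^{1/3}\lfloor m/4\rfloor$. When $4$ divides $m$ or $m\ge40$, this rate exceeds $m/2$. For these orders, the standard examples for the minimum of a positive polynomial on a simplex, and for the {\L}ojasiewicz exponent at an isolated zero, fall short of the worst case by an exponential factor in the exponent.

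\begin{thebibliography}{99}

\bibitem{BLR} Basu, S., Leroy, R., Roy, M.-F.: A bound on the minimum of a real positive polynomial over the standard simplex. arXiv:0902.3304 (2009)

\bibitem{BHORS} Blekherman, G., Hauenstein, J., Ottem, J.C., Ranestad, K., Sturmfels, B.: Algebraic boundaries of Hilbert's SOS cones. Compos. Math. 148, 1717--1735 (2012)

\bibitem{CLR} Choi, M.-D., Lam, T.-Y., Reznick, B.: Real zeros of positive semidefinite forms. I. Math. Z. 171, 1--26 (1980)

\bibitem{CPS} Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)

\bibitem{CLO} Cox, D.A., Little, J., O'Shea, D.: Using Algebraic Geometry, 2nd edn. Springer, New York (2005)

\bibitem{EMT} Emiris, I.Z., Mourrain, B., Tsigaridas, E.P.: The DMM bound: multivariate (aggregate) separation bounds. In: Proceedings of ISSAC 2010, pp. 243--250. ACM, New York (2010)

\bibitem{GN} Gusein-Zade, S.M., Nekhoroshev, N.N.: Singularities of type $A_k$ on plane curves of a chosen degree. Funct. Anal. Appl. 34, 214--215 (2000)

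\bibitem{Gw} Gwo\'zdziewicz, J.: The {\L}ojasiewicz exponent of an analytic function at an isolated zero. Comment. Math. Helv. 74, 364--375 (1999)

\bibitem{JP} Jeronimo, G., Perrucci, D.: On the minimum of a positive polynomial over the standard simplex. J. Symbolic Comput. 45, 434--442 (2010); arXiv:0906.4377

\bibitem{KN} Kato, M., Naruki, I.: Depth of rational double points on quartic surfaces. Proc. Japan Acad. Ser. A 58, 72--75 (1982)

\bibitem{Ko} Koll\'ar, J.: An effective {\L}ojasiewicz inequality for real polynomials. Period. Math. Hungar. 38, 213--221 (1999)

\bibitem{Or} Orevkov, S.Yu.: Some examples of real algebraic and real pseudoholomorphic curves. In: Perspectives in Analysis, Geometry, and Topology, Progr. Math. 296, pp. 355--387. Birkh\"auser, New York (2012)

\bibitem{Qi} Qi, L.: Eigenvalues of a real supersymmetric tensor. J. Symbolic Comput. 40, 1302--1324 (2005)

\bibitem{SQ1} Song, Y., Qi, L.: Properties of tensor complementarity problem and some classes of structured tensors. arXiv:1412.0113 (2014)

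\bibitem{SQ2} Song, Y., Qi, L.: Tensor complementarity problem and semi-positive tensors. J. Optim. Theory Appl. 169, 1069--1078 (2016); arXiv:1502.02209

\bibitem{SQ3} Song, Y., Qi, L.: Strictly semi-positive tensors and the boundedness of tensor complementarity problems. Optim. Lett. 11, 1407--1426 (2017); arXiv:1509.01327

\bibitem{SY} Song, Y., Yu, G.: Properties of solution set of tensor complementarity problem. J. Optim. Theory Appl. 170, 85--96 (2016); arXiv:1508.00069

\end{thebibliography}

\end{document}
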